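# Two Random Paths Suffice: Data-Generated Slices Control the Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-path slicing compares two probability measures along differences of their samples. Such directions are cheap, but they may form a thin or even finite subset of the sphere, and it has been unclear how much they can detect. We show that the original directions can miss the difference between two measures completely, and that a small change gives a quantitative Cramér–Wold theorem. Draw $X,X',Y$ from the average of the two measures and project along $(X-Y)+(X'-Y)$. The mean projected distance then controls the full Wasserstein distance through a Hölder inequality whose exponent and constant depend on the intrinsic dimension of the data, and not on the ambient dimension. On smooth $k$-dimensional supports the exponent has the optimal order $1/k$. For uniform $n$-point clouds the sharp exponent is $1/2$, with a constant polynomial in $n$. With no structural assumption, the same directions control the max-sliced distance with a logarithmic modulus, which is optimal over a broad class of adaptive rules. The main tool is an integral operator whose square is determined by the slices and whose trace determines the masses of balls.

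## 1 Introduction

The sliced Wasserstein (SW) distance averages one-dimensional transport costs over uniformly random directions (Bonneel et al., 2015). In $\mathbb R^d$, such a direction retains on average at most a fraction $d^{-1/2}$ of the Wasserstein distance. Max sliced Wasserstein (Max-SW; Deshpande et al., 2019) seeks the best direction instead, which is a non-convex problem.

Nguyen, Zhang, Le and Ho (2024) proposed to read the directions off the data. Their random path is $X-Y$, with $X\sim\mu$ and $Y\sim\nu$, followed by a random perturbation on the sphere. The aim is a slicing distribution that is discriminative and needs no optimization. Their proof that the resulting discrepancy separates measures uses only the full support of the perturbation. It leaves the underlying question open: *do directions built from a few sample points detect the difference between two measures, and how strongly?*

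The theory of fixed directions suggests a pessimistic answer. A set of directions contained in the zero set of a nonzero homogeneous polynomial does not determine compactly supported measures (Cuesta-Albertos et al., 2007). A symmetric set that misses an open cap admits no Hölder inequality (Cholaquidis, 2026). Data-generated directions often have both defects, and for point clouds there are only finitely many of them.

We prove that their dependence on the measures overcomes these obstructions. Let $\xi=\mu-\nu$, fix a data point $y$, and consider the operator
$$
Tf(x)=\int e^{it\langle x-y,\,z-y\rangle}f(z)\,d\xi(z)
$$
on functions of the data. The kernel of $T^2$ at $(x,x')$ depends only on the projection of $\xi$ along $(x-y)+(x'-y)$. The trace of $T$ is $\int e^{it|z-y|^2}d\xi(z)$, and as $t$ varies this determines the $\xi$-mass of every ball centered at $y$. A trace-class operator with square zero has trace zero. Hence slices along sums of two paths give local information about $\xi$. We make this argument quantitative with only polynomial losses.

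**Contribution.**

1. We exhibit two measures that the original random paths do not distinguish, and we introduce the *two-path projecting direction*. It uses three sample points and no perturbation.
2. We prove that two-path slices control the Wasserstein distance, uniformly in the ambient dimension, on supports of bounded intrinsic dimension (Theorem 1) and on point clouds (Theorem 2). No density, separation or general-position assumption is needed.
3. For arbitrary bounded supports, we prove a dimension-free logarithmic comparison with Max-SW (Theorem 3) and a matching impossibility result for adaptive slicing rules (Theorem 4).

**Organization.** Section 2 recalls the distances involved. Section 3 gives the construction and the results, and Section 4 lists what remains open. Proofs are in Appendix A and related work is in Appendix B.

**Notations.** Throughout, $\mu,\nu$ are Borel probability measures on $\mathbb R^d$, and
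$$
\lambda=\tfrac12(\mu+\nu),\qquad \xi=\mu-\nu,\qquad S=\operatorname{supp}\lambda .
$$
Thus $\xi=q\lambda$ with $|q|\le2$. Unless stated otherwise, **we assume $\operatorname{diam}S\le1$**. Other bounded supports follow by scaling. We write $N(r)$ for the least number of Borel sets of diameter at most $r$ that cover $S$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$. Constants $c,C>0$ may change between lines.

## 2 Preliminaries

**Projected distances.** For $z\ne0$, put $\theta=z/|z|$ and
$$
w_p(z)=W_p(\theta\sharp\mu,\theta\sharp\nu),
$$
where $\theta\sharp\mu$ is the image of $\mu$ under $x\mapsto\langle\theta,x\rangle$. Set $w_p(0)=0$ and $w=w_1$. The number $w(z)$ is the $L^1$ distance between the two projected distribution functions. For real or complex Lipschitz $f$,
$$
\Big|\int f(\langle\theta,x\rangle)\,d\xi(x)\Big|\le \operatorname{Lip}(f)\,w(z). \tag{1}
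$$

**Max sliced Wasserstein.** This is $\text{Max-SW}_p(\mu,\nu)=\max_{|\theta|=1}w_p(\theta)$. It is at most $W_p(\mu,\nu)$.

**Random-path sliced Wasserstein.** Nguyen et al. (2024) draw independent $X\sim\mu$ and $Y\sim\nu$. They then draw $\theta$ from a von Mises–Fisher or power spherical law with location $(X-Y)/|X-Y|$ and concentration $\kappa$, and set $\mathrm{RPSW}_p^p=\mathbb E\,w_p^p(\theta)$. We use $\kappa=\infty$ for the unperturbed direction.

## 3 Two-Path Sliced Wasserstein

### 3.1 Two-Path Projecting Direction

Paths that always run from one measure to the other can be uninformative.

**Proposition 1.** *Let $d\ge2$, let $\mu$ be uniform on $\{\pm e_1/2\}$, and let $\nu$ be uniform on $\{\pm e_2/2\}$. Then $\text{Max-SW}_2(\mu,\nu)=1/2$, while*
$$
\mathrm{RPSW}_2(\mu,\nu)\le\frac1{\sqrt{2(d-1)}}
$$
*for every $\kappa$. For $\kappa=\infty$ it equals zero.*

We therefore pool the measures, and we replace the isotropic perturbation by a second path with the same starting point.

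**Definition 1.** Let $X,X',Y$ be independent with law $\lambda$. The *two-path projecting direction* is the direction of
$$
Z=(X-Y)+(X'-Y).
$$
The *two-path sliced Wasserstein* discrepancy is $\mathrm{TPSW}_p(\mu,\nu)=(\mathbb E\,w_p^p(Z))^{1/p}$. We abbreviate $D=\mathrm{TPSW}_1(\mu,\nu)$.

Geometrically, $Z$ points along a median of a random triangle with vertices in the data.

### 3.2 Properties of Two-Path Sliced Wasserstein

***Topological Properties.*** No rescaling enters Definition 1, so $D\le\text{Max-SW}_1\le W_1\le1$. Our main result bounds $W_1$ in terms of $D$.

**Theorem 1.** *Let $k\ge1$ be an integer and let $A\ge1$. There is a constant $C=C(k,A)$ such that the following hold in every dimension $d$.*

*(i) If $N(r)\le Ar^{-k}$ for all $0<r\le1$, then*
$$
W_1(\mu,\nu)\le C\,D^{1/(92k^2)}.
$$

*(ii) Suppose that $S$ is covered by at most $A$ sets $F([0,1]^k)$, where each $F$ is a $C^k$ map whose partial derivatives of orders $1,\dots,k$ have Euclidean norm at most $A$. Then*
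$$
W_1(\mu,\nu)\le C\,D^{1/(80k)}.
$$

The proof is in Appendix A.3. Part (i) covers fractal supports and the ranges of Lipschitz generators on $[0,1]^k$. Part (ii) covers smooth manifolds and their finite unions. With $k=d$ it applies to all pairs of measures with $\operatorname{diam}S\le1$.

**Remark 1.** The order $1/k$ in (ii) is optimal. For measures on a ball of $\mathbb R^k$, $k\ge2$, even Max-SW$_1$ admits no exponent larger than $2/(k+2)$ (Niles-Weed and Shkrob, 2026, Theorem 1.1). So directions built from three sample points achieve the exponent of the best direction up to a universal factor.

**Remark 2.** Since $\mathrm{TPSW}_p\ge D$ and $W_p^p\le W_1$, the theorem gives Hölder bounds for every $p<\infty$. It also shows that TPSW separates all compactly supported measures. Appendix A.3 extends separation to measures with a finite moment of some order greater than $d$.

For point clouds, the exponent is an absolute constant.

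**Theorem 2.** *There is a universal constant $C$ with the following properties.*

*(i) If $\mu$ and $\nu$ are uniform measures on $n$ points each, with repetitions allowed, then*
$$
W_\infty(\mu,\nu)\le Cn^{10}\sqrt D .
$$
*The exponent $1/2$ cannot be increased, even for $W_1$ and $n=d=2$.*

*(ii) If each measure has at most $n$ atoms, with arbitrary weights, then $W_1(\mu,\nu)\le Cn\,D^{1/10}$.*

The proof is in Appendix A.4.

Some restriction on both supports is necessary for a dimension-free bound on $W_1$. Indeed, $\delta_0$ and the uniform law on the sphere of radius $1/2$ satisfy $W_1=1/2$ and $\text{Max-SW}_1\le1/(2\sqrt d)$. Without such a restriction, the appropriate benchmark is Max-SW.

**Theorem 3.** *There is a universal constant $C$ such that, in every dimension,*
$$
\text{Max-SW}_1(\mu,\nu)\le\frac{C}{\log(e/D)} .
$$
*The same holds with $D$ replaced by $\mathbb E\,w(X-Y)$, where $X,Y$ are independent with law $\lambda$.*

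The proof is in Appendix A.5.

***Statistical Properties.*** Theorem 1 gives a guarantee for estimators that minimize the discrepancy.

**Proposition 2.** *Let $\mathcal M$ be a family of measures containing $\nu$. Suppose that all pairs $(\mu,\nu)$ with $\mu\in\mathcal M$ satisfy the same part of Theorem 1, with the same $k,A$, and let $\alpha$ be its exponent. Let $\nu_n$ be the empirical measure of $n$ independent samples from $\nu$, and let $\hat\mu$ be a measurable minimizer of $\mathrm{TPSW}_1(\cdot,\nu_n)$ over $\mathcal M$. Then*
$$
\mathbb E\,W_1(\hat\mu,\nu)\le C(k,A)\,n^{-\alpha/2}.
$$

The proof is in Appendix A.6.

***Computational Properties.*** Each direction needs three samples and $O(d)$ operations. For $n$-point measures, $L$ slices cost $O(Ln\log n+Ldn)$, as for SW. Since $0\le w\le1$, we have $\mathbb P(w(Z)\ge D/2)\ge D/2$. Under Theorem 1, polynomially many directions in $1/W_1$ therefore suffice to find a slice of size polynomial in $W_1$, whatever the value of $d$.

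The logarithm in Theorem 3 is not specific to random paths. An *$(m,Q,\tau)$-rule* is a randomized procedure that outputs a unit vector using the following information:

- any number of samples from $\lambda$;
- prescribed numbers of samples from $\mu$ and from $\nu$, at most $m$ in total;
- at most $Q$ adaptive queries, each of which returns $\int f\,d\mu$ or $\int f\,d\nu$ up to an error $\tau$, for a chosen Borel function with $|f|\le1$.

Both constructions in Theorem 3 have $m=Q=0$. They output no direction when the path vanishes, which is a null event in the example below.

**Theorem 4.** *Let $d\ge3$, $m\le d/2$, $Q\le2^{d/2}$ and $\tau\ge2^{-d/4}$. For every $(m,Q,\tau)$-rule in $\mathbb R^d$ there are measures $\mu,\nu$ with $\operatorname{diam}S=1$, and admissible answers to the queries, such that the output $\theta$ satisfies*
$$
\text{Max-SW}_1(\mu,\nu)\ge\frac1{16d},\qquad \mathbb E\,w(\theta)\le24\cdot2^{-d/2}.
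$$

The proof is in Appendix A.7. Thus, when $\text{Max-SW}_1\ge\varepsilon$, one pooled path achieves a mean projected distance of at least $e^{-C/\varepsilon}$. In the worst case, $e^{c/\varepsilon}$ adaptive queries of accuracy $e^{-c/\varepsilon}$ improve only the constant in the exponent.

## 4 Conclusion

Sums of two pooled random paths determine a pair of bounded measures' equality, and they do so with Hölder stability governed by intrinsic dimension. This gives a quantitative justification for drawing slices from the data.

We have not optimized the numerical constants or the powers of $n$, and they are too large to guide the number of slices in practice. We leave open whether $k^2$ can be replaced by $k$ in Theorem 1(i), and whether Theorems 1 and 2 hold for a single pooled path.

## References

- Banerjee, B. (2023). Testing distributional equality for functional random variables. arXiv:2303.10973.
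- Bobkov, S. G. and Götze, F. (2024). Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. Preprint.
- Bonneel, N., Rabin, J., Peyré, G. and Pfister, H. (2015). Sliced and Radon Wasserstein barycenters of measures. *J. Math. Imaging Vision*.
- Cholaquidis, A. (2026). Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456.
- Cuesta-Albertos, J. A., Fraiman, R. and Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.*
- Deshpande, I. et al. (2019). Max-sliced Wasserstein distance and its use for GANs. *CVPR*.
- Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Doss, N., Wu, Y., Yang, P. and Zhou, H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*
- Enflo, P. (1973). A counterexample to the approximation problem in Banach spaces. *Acta Math.*
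- Grothendieck, A. (1955). Produits tensoriels topologiques et espaces nucléaires. *Mem. Amer. Math. Soc.*
- Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.*
- Nguyen, K., Zhang, S., Le, T. and Ho, N. (2024). Sliced Wasserstein with random-path projecting directions. *ICML*.
- Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*.
- Niles-Weed, J. and Shkrob, J. (2026). Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.
- Song, L., Vempala, S., Wilmes, J. and Xie, B. (2017). On the complexity of learning neural networks. *NeurIPS*.
- Tran, H., Bai, Y., Shahbazi, A., Hershey, J. and Kolouri, S. (2024). Understanding learning with sliced-Wasserstein requires rethinking informative slices. arXiv:2411.10651.
- Vayer, T. and Gribonval, R. (2021). Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. arXiv:2112.00423.
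- Vybíral, J. (2020). A variant of Schur's product theorem and its applications. *Adv. Math.*
- Zighem, A. (2026). Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

For a unit vector $\theta$ we have $w_2(\theta)=\frac12\big||\theta_1|-|\theta_2|\big|$, whose maximum is $1/2$. Every normalized path has the form $u=(\pm e_1\pm e_2)/\sqrt2$, so $w_2(u)=0$.

Let $u^\perp$ be a unit vector in $\operatorname{span}(e_1,e_2)$ orthogonal to $u$. Then $w_2(\theta)^2\le\frac12\langle\theta,u^\perp\rangle^2$. The perturbation is invariant under orthogonal maps fixing $u$, so $\mathbb E\langle\theta,u^\perp\rangle^2\le1/(d-1)$. ∎

### A.2 Auxiliary Lemmas

Complex inner products are linear in the first argument. We use the following standard fact.

**(F)** Let $\mathcal H$ be a separable Hilbert space and let $\alpha,\beta\in L^2(\lambda;\mathcal H)$. The operator on $L^2(\lambda)$ with kernel $\langle\alpha(x),\beta(z)\rangle$ is a product of two Hilbert–Schmidt operators. Its trace norm is at most $\|\alpha\|_{L^2}\|\beta\|_{L^2}$, and its trace is $\int\langle\alpha(z),\beta(z)\rangle\,d\lambda(z)$. Its rank is at most the dimension of the span of the values of $\alpha$.

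We take $\mathcal H=\bigoplus_{j\ge0}(\mathbb C^d)^{\otimes j}$ and define
$$
\Phi(u)=\big(u^{\otimes j}/\sqrt{j!}\big)_{j\ge0},\qquad\text{so that}\qquad\langle\Phi(u),\Phi(v)\rangle=e^{\langle u,v\rangle}.
$$
On the unit ball, the $l$-th derivative of $u\mapsto u^{\otimes j}$ has multilinear norm at most $j^l$. Hence the $l$-th derivative of $\Phi$ is bounded there by a constant depending only on $l$.

For $y\in S$ and $t\in\mathbb R$, define $T_{y,t}$ on $L^2(\lambda;\mathbb C)$ by
$$
T_{y,t}f(x)=\int e^{it\langle x-y,\,z-y\rangle}f(z)\,q(z)\,d\lambda(z).
$$

**Lemma 1.** *The operator $T_{y,t}$ is trace class. Moreover, for $Y\sim\lambda$,*
$$
\operatorname{tr}T_{y,t}=\int e^{it|z-y|^2}d\xi(z),\qquad
\mathbb E\,\|T_{Y,t}^2\|^{1/2}\le2(|t|D)^{1/4}.
$$

*Proof.* The claims about the trace follow from (F), with $\alpha(x)=\Phi(x-y)$ and $\beta(z)=q(z)\Phi(-it(z-y))$.

Write $\hat\xi(v)=\int e^{i\langle v,z\rangle}d\xi(z)$. The kernel of $T_{y,t}^2$ at $(x,x')$ is
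$$
q(x')\int e^{it\langle x+x'-2y,\,z-y\rangle}\,d\xi(z).
$$
Its modulus is at most $2|\hat\xi(t(x+x'-2y))|$. We have $|\hat\xi|\le2$. Also, (1) and $|Z|\le2$ give $|\hat\xi(tZ)|\le2|t|\,w(Z)$. Therefore
$$
\mathbb E\,\|T_{Y,t}^2\|_{\rm HS}^2\le4\,\mathbb E|\hat\xi(tZ)|^2\le16|t|D.
$$
Jensen's inequality and $\|\cdot\|\le\|\cdot\|_{\rm HS}$ finish the proof. ∎

**Lemma 2.** *If $T$ is trace class and $T_0$ has rank at most $R$, then*
$$
|\operatorname{tr}T|\le R\,\|T^2\|^{1/2}+\|T-T_0\|_1 .
$$

*Proof.* Take a singular value decomposition, with $Tv_j=s_ju_j$, $T^*u_j=s_jv_j$ and $s_1\ge s_2\ge\cdots$. Then
$$
\operatorname{tr}T=\sum_js_j\langle u_j,v_j\rangle,\qquad
\langle T^2v_j,u_j\rangle=s_j^2\langle u_j,v_j\rangle .
$$
Since $|\langle u_j,v_j\rangle|\le1$, the $j$-th term of the trace has modulus at most $\min\{s_j,\|T^2\|^{1/2}\}$. Finally, $s_{R+j}(T)\le s_j(T-T_0)$, so $\sum_{j>R}s_j\le\|T-T_0\|_1$. ∎

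For $h>0$, define the Gaussian energy
$$
G_h=\iint e^{-|y-z|^2/h^2}\,d\xi(y)\,d\xi(z).
$$
Extend $a\mapsto e^{-a}$ from $[0,\infty)$ to a Schwartz function on $\mathbb R$. Fourier inversion gives a fixed Schwartz function $\varphi$ with $e^{-a}=\int e^{isa}\varphi(s)\,ds$ for all $a\ge0$. By Lemma 1 and $|\xi|\le2\lambda$,
$$
G_h\le2\int|\varphi(s)|\;\mathbb E\big|\operatorname{tr}T_{Y,s/h^2}\big|\,ds. \tag{2}
$$

The next lemma passes from $G_h$ to transport cost without any factor depending on $d$.

**Lemma 3.** *Suppose that every point of $S$ is within distance $r\ge0$ of one of $c_1,\dots,c_N\in S$. Then, for all $h>0$,*
$$
W_1(\mu,\nu)\le2r+2h\sqrt{2\log N}+\frac{2r}{h}+\sqrt{NG_h}.
$$

*Proof.* Let $\psi_z\in L^2(\mathbb R^d)$ be the square root of the density of $\mathcal N(z,\frac{h^2}4I)$. Then
$$
\langle\psi_x,\psi_z\rangle=e^{-|x-z|^2/(2h^2)},\qquad\|\psi_x-\psi_z\|\le|x-z|/h.
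$$
The operator $B=\int\psi_z\otimes\psi_z\,d\xi(z)$ satisfies $\|B\|_{\rm HS}^2=G_h$. Let $P$ be the orthogonal projection onto the span of the $\psi_{c_j}$. Then
$$
\|B\|_1\le\|PB\|_1+\|(I-P)B\|_1\le\sqrt{NG_h}+2r/h. \tag{3}
$$

Let $\pi(u)$ be the point $c_j$ nearest to $u$, with ties broken by index. Fix $z\in S$ and a net point $c$ with $|c-z|\le r$. Let $\zeta$ be a standard Gaussian vector, and put
$$
c'=\pi(z+h\zeta/2),\qquad
H=\max\Big\{0,\ \max_{c_j\ne c}\frac{\langle\zeta,c_j-c\rangle}{|c_j-c|}\Big\}.
$$
The point $c'$ is at least as close to $z+h\zeta/2$ as $c$ is. Expanding the squares gives
$$
|c'-z|^2-r^2\le h\langle\zeta,c'-c\rangle\le hH\,(|c'-z|+r).
$$
Hence $|c'-z|\le r+hH$, and the Gaussian maximal inequality yields
$$
\mathbb E|c'-z|\le r+h\sqrt{2\log N}. \tag{4}
$$

Now let $f$ be $1$-Lipschitz with $f(c_1)=0$, so that $|f|\le1$ on $S$. Let $M_f$ denote multiplication by $f\circ\pi$ on $L^2(\mathbb R^d)$. Then
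$$
\int\mathbb E f(\pi(z+h\zeta/2))\,d\xi(z)=\operatorname{tr}(M_fB)\le\|B\|_1 .
$$
By (4), the left side differs from $\int f\,d\xi$ by at most $2r+2h\sqrt{2\log N}$. Apply (3) and Kantorovich duality. ∎

### A.3 Proof of Theorem 1

In this subsection, constants depend only on $k$ and $A$. The hypothesis of (ii) also implies $N(r)\le Cr^{-k}$ for $0<r\le1$.

**Lemma 4.** *Let $0<\rho,\eta\le1$. Put $M=(\rho\eta)^{-k}$ in case (i), and $M=\eta^{-1}$ in case (ii). For every $y\in S$ and $|t|\le\rho^{-2}$, there is an operator $T_0$ such that*
$$
\operatorname{rank}T_0\le C\rho^{-2k}M,\qquad\|T_{y,t}-T_0\|_1\le C\rho^{-k}\eta .
$$

*Proof.* We first construct a Borel partition of $S$ into $N\le C\rho^{-k}$ cells $S_j$, together with points $c_j$ and subspaces $L_j\subset\mathcal H$ of dimension at most $CM$. They will satisfy, for all $x\in S_j$,
$$
|x-c_j|\le\rho,\qquad\operatorname{dist}(\alpha_j(x),L_j)\le C\eta,\qquad\text{where }\alpha_j(x)=\Phi\Big(\frac{x-c_j}\rho\Big). \tag{5}
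$$

In case (i), take cells of diameter at most $\rho$ and points $c_j\in S_j$. Divide each cell into at most $A(\rho\eta)^{-k}$ pieces of diameter at most $\rho\eta$. Let $L_j$ be spanned by one value of $\alpha_j$ from each piece. Since $\Phi$ is Lipschitz on the unit ball, (5) holds.

In case (ii), divide each parameter cube into cubes of side $\ell=1/\lceil Ak/\rho\rceil$. Intersect their images with $S$ and remove overlaps to obtain the cells. Let $c_j$ be the image of the center of the corresponding cube. After rescaling that cube to $[0,1]^k$, the map $(F-c_j)/\rho$ takes values in the unit ball. Its partial derivatives of order $l$, for $1\le l\le k$, have norm at most $A\ell^l/\rho\le1$. By the chain rule, its composition with $\Phi$ has derivatives up to order $k$ bounded by $C$.

Divide the rescaled cube into $\lceil\eta^{-1/k}\rceil^k$ equal subcubes. On each of them, the Taylor polynomial of degree $k-1$ approximates the composition within $C\eta$. Let $L_j$ be the span of all coefficients of these polynomials. Its dimension is at most $C/\eta$, and (5) holds.

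We now approximate the operator block by block. For $x\in S_j$ and $z\in S_l$,
$$
\langle x-y,z-y\rangle=\langle x-c_j,z-c_l\rangle+\langle x-y,c_l-y\rangle+\langle c_j-y,z-c_l\rangle .
$$
The kernel of $T_{y,t}$ on $S_j\times S_l$ is therefore
$$
\big\langle e^{it\langle x-y,c_l-y\rangle}\alpha_j(x),\ \beta_{jl}(z)\big\rangle,
\qquad
\beta_{jl}(z)=q(z)\,e^{-it\langle c_j-y,z-c_l\rangle}\,\Phi(-it\rho(z-c_l)).
$$
Since $|t|\rho^2\le1$, we have $\|\beta_{jl}(z)\|\le2\sqrt e$.

Replace $\alpha_j$ by its orthogonal projection onto $L_j$. By (F), the new block has rank at most $CM$, and it differs from the old one by at most $C\eta\sqrt{\lambda(S_j)\lambda(S_l)}$ in trace norm. Let $T_0$ be the sum of the $N^2$ new blocks. Both claims follow, because $\big(\sum_j\sqrt{\lambda(S_j)}\big)^2\le N$. ∎

To prove the theorem, set
$$
(a,b)=(17k^2,\,23k^2)\ \text{ in case (i)},\qquad(a,b)=(14k,\,20k)\ \text{ in case (ii)}.
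$$
In both cases $b-a-1\ge5k$. Let $0<\varepsilon\le1$ satisfy $D\le\varepsilon^{4b}$, and choose
$$
h=\varepsilon^2,\qquad r=\rho=\varepsilon^3,\qquad\eta=\varepsilon^{8k}.
$$
The rank in Lemma 4 is at most $C\varepsilon^{-9k-8k^2}$ in case (i), and at most $C\varepsilon^{-14k}$ in case (ii). In both cases it is at most $C\varepsilon^{-a}$, and the trace-norm error is at most $C\varepsilon^{5k}$.

If $|s|\le\varepsilon^{-2}$, then $|s|/h^2\le\rho^{-2}$. Lemmas 1, 2 and 4 then give
$$
\mathbb E\big|\operatorname{tr}T_{Y,s/h^2}\big|
\le C\varepsilon^{-a-1}(|s|D)^{1/4}+C\varepsilon^{5k}
\le C(1+|s|^{1/4})\,\varepsilon^{5k}.
$$
For larger $|s|$, use $|\operatorname{tr}T_{y,t}|\le2$ and the Schwartz estimate $\int_{|s|>\varepsilon^{-2}}|\varphi|\le C\varepsilon^{5k}$. By (2),
$$
G_h\le C\varepsilon^{5k}.
$$

Apply Lemma 3 with a net of size $N\le C\varepsilon^{-3k}$. It gives
$$
W_1(\mu,\nu)\le2\varepsilon^3+C\varepsilon^2\sqrt{\log(e/\varepsilon)}+2\varepsilon+C\varepsilon^k\le C\varepsilon .
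$$
If $D>0$, take $\varepsilon=D^{1/(4b)}$. If $D=0$, let $\varepsilon\to0$. ∎

**Unbounded supports (Remark 2).** Suppose that $\lambda$ has a finite moment of some order greater than $d$, and that $D=0$. Fix $t$, and partition $\mathbb R^d$ into a grid of cubes $S_j$ of diameter $\rho$, with $|t|\rho^2\le1$. Cauchy–Schwarz and the moment assumption give $\sum_j\sqrt{\lambda(S_j)}<\infty$.

By the factorization in Lemma 4, each block of $T_{y,t}$ has trace norm at most $2e\sqrt{\lambda(S_j)\lambda(S_l)}$. So $T_{y,t}$ is trace class, and summing over the diagonal blocks gives the trace formula of Lemma 1. Since $D=0$, the formula for the kernel of $T_{y,t}^2$ shows that $T_{y,t}^2=0$ for $\lambda$-almost every $y$. The proof of Lemma 2 then shows that the trace vanishes. By (2), $G_1=0$. As the Gaussian has a strictly positive Fourier transform, this forces $\hat\xi=0$, and so $\mu=\nu$. ∎

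### A.4 Proof of Theorem 2

Here $\dim L^2(\lambda)\le2n$. Apply Lemma 2 with $T_0=T_{y,t}$. Together with Lemma 1 and (2), this gives
$$
G_h\le Cn\,(D/h^2)^{1/4}\qquad\text{for all }h>0. \tag{6}
$$

**(i)** Suppose $W=W_\infty(\mu,\nu)>0$, and put $\ell=W/(2n)$. Join two points of $S$ when their distance is at most $\ell$. Each connected component has diameter less than $W$. If every component had equal $\mu$- and $\nu$-mass, transport within the components would contradict the definition of $W$. So some component $U_0$ has $|\xi(U_0)|\ge1/n$.

For each component $U$, let $B_U=\int_U\psi_z\otimes\psi_z\,d\xi(z)$, with $\psi_z$ as in Lemma 3. This operator has rank at most $2n$ and trace $\xi(U)$. Hence $\|B_{U_0}\|_{\rm HS}^2\ge1/(2n^3)$. Distinct components are more than $\ell$ apart, so
$$
G_h\ge\sum_U\|B_U\|_{\rm HS}^2-4e^{-\ell^2/h^2}\ge\frac1{4n^3}
\qquad\text{for }h^2=\frac{\ell^2}{\log(16n^3)} .
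$$
Combining this with (6),
$$
D\ge\frac{c\,h^2}{n^{16}}\ge\frac{c\,W^2}{n^{18}\log(16n^3)},
$$
which proves the bound.

For sharpness, let $0<\varepsilon\le1/2$. Take $\mu$ uniform on $\{(0,0),(\frac12,\varepsilon)\}$ and $\nu$ uniform on $\{(\frac12,0),(0,\varepsilon)\}$. Then $W_1=W_\infty=\varepsilon$. The two possible matchings give $w(\theta)\le\min\{|\theta_1|/2,\ \varepsilon|\theta_2|\}$ for unit $\theta$.

If the first coordinate of $Z$ vanishes, then $w(Z)=0$. Otherwise that coordinate has modulus at least $1/2$, while the second has modulus at most $2\varepsilon$. Then $|\theta_2|\le4\varepsilon$. Hence $D\le4\varepsilon^2$.

**(ii)** Suppose $W=W_1(\mu,\nu)>0$. Apply Lemma 3 with $r=0$, $N=2n$ and $h=W/(4\sqrt{2\log(2n)})$. It gives $G_h\ge W^2/(8n)$. By (6), $D\ge cW^{10}/(n^8\log(2n))$, which proves the claim. ∎

### A.5 Proof of Theorem 3

In both cases the direction is that of $X-O$, where $O$ is independent of $X$. Namely, $O=2Y-X'$ or $O=Y$. Write $D=\mathbb E\,w(X-O)$ in either case. There is a value $o$ of $O$ such that $\mathbb E\,w(X-o)\le D$ and $|x-o|\le2$ for all $x\in S$.

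Put $\tilde x=(x-o)/2$ and $M_j=\int\tilde x^{\otimes j}\,d\xi(x)$. For fixed $x\in S$, the function $z\mapsto\langle\tilde x,\tilde z\rangle^j$ depends only on the projection of $z$ along $x-o$. As a function of that projection, it is $(j/2)$-Lipschitz on the interval spanned by the projection of $S$. By (1),
$$
|M_j|^2=\iint\langle\tilde x,\tilde z\rangle^j\,d\xi(z)\,d\xi(x)\le\frac j2\int w(x-o)\,d|\xi|(x)\le jD .
$$
So for every unit vector $v$, the laws of $\langle v,\tilde x\rangle$ under $\mu$ and $\nu$ have $j$-th moments differing by at most $\sqrt{jD}$.

We use Kong and Valiant (2017, Proposition 1). It states that if the vectors of the first $J$ moments of two laws on $[-1,1]$ are at Euclidean distance $\Delta$, then the $W_1$ distance of the laws is at most $C/J+C3^J\Delta$. Here $\Delta\le J\sqrt D$, so
$$
\text{Max-SW}_1(\mu,\nu)\le\frac CJ+C\,3^JJ\sqrt D\le\frac CJ\big(1+12^J\sqrt D\big).
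$$
If $0<D\le e^{-6}$, take $J=\lfloor\frac16\log(1/D)\rfloor$, for which $12^J\sqrt D\le1$. If $D>e^{-6}$, use $\text{Max-SW}_1\le1$. If $D=0$, let $J\to\infty$. ∎

### A.6 Proof of Proposition 2

Generate each of the three points defining $\mathrm{TPSW}_1(\nu,\nu_n)$ by a fair choice between a fresh draw from $\nu$ and an observation with a uniformly random index. Condition on these choices, on the fresh draws, and on the at most three selected observations. The direction is then fixed, and the remaining observations are independent with law $\nu$.

At every threshold, the projected empirical distribution function has conditional bias at most $3/n$ and standard deviation at most $1/(2\sqrt n)$. Integrating over an interval of length at most one gives
$$
\mathbb E\,\mathrm{TPSW}_1(\nu,\nu_n)\le\frac3n+\frac1{2\sqrt n}.
$$
By Theorem 1 and the minimality of $\hat\mu$,
$$
W_1(\hat\mu,\nu)\le W_1(\hat\mu,\nu_n)+W_1(\nu,\nu_n)\le2C\,\mathrm{TPSW}_1(\nu,\nu_n)^\alpha .
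$$
Take expectations and apply Jensen's inequality. ∎

### A.7 Proof of Theorem 4

Let $\omega$ be the uniform probability measure on $\mathbb S^{d-1}$, and let $\gamma=4d$. For $v\in\mathbb S^{d-1}$, let $\mu_v$ and $\nu_v$ be the images under $z\mapsto z/2$ of
$$
\big(1\pm\sin(\gamma\langle v,z\rangle)\big)\,d\omega(z).
$$
These are probability measures, and their average $\lambda$ does not depend on $v$.

**A spectral bound.** By the Funk–Hecke formula, the operator $f\mapsto\int e^{i\gamma\langle\cdot,z\rangle}f(z)\,d\omega(z)$ multiplies spherical harmonics of degree $j$ by
$$
i^j\,\Gamma(d/2)\,(2/\gamma)^{d/2-1}J_{j+d/2-1}(\gamma).
$$
Bessel functions of nonnegative order are bounded by one on $[0,\infty)$, and $\Gamma(x)\le x^{x-1}$ for $x\ge1$. So the operator has norm at most $(d/\gamma)^{d/2-1}=2^{2-d}=:\beta$. For every real $f$ with $|f|\le1$, it follows that
$$
\mathbb E_{v\sim\omega}\Big|\int f(z)\sin(\gamma\langle v,z\rangle)\,d\omega(z)\Big|^2\le\beta^2. \tag{7}
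$$

**The best direction.** The case $j=0$ at frequency $2\gamma$ gives $|\int\cos(2\gamma\langle v,z\rangle)\,d\omega|\le1/2$. Testing with the $1$-Lipschitz function $u\mapsto\sin(2\gamma u)/(2\gamma)$ along $v$, we obtain
$$
\text{Max-SW}_1(\mu_v,\nu_v)\ge\frac1\gamma\int\sin^2(\gamma\langle v,z\rangle)\,d\omega(z)\ge\frac1{4\gamma}=\frac1{16d}.
$$

**The output of a rule.** Write $w^v$ for the projected $W_1$ distance of the pair $(\mu_v,\nu_v)$. Apply (7) to indicators of half-spaces and integrate over thresholds in $[-\frac12,\frac12]$. This gives $\mathbb E_v\,w^v(\theta)\le2\beta$ for every fixed $\theta$.

Answer a query $f$ by $\int f\,d\lambda$ whenever that answer is admissible, and by the exact value otherwise. By (7), for a fixed query, the first answer is inadmissible with probability at most $\beta^2/\tau^2$ over $v\sim\omega$.

Fix all sample values and the internal randomness of the rule. Run it with every query answered by $\int f\,d\lambda$. The resulting queries and output do not depend on $v$. The actual run coincides with this one unless one of those answers is inadmissible. Since $w^v\le1$, the projected distance of the actual output, averaged over $v$, is at most $2\beta+Q\beta^2/\tau^2$.

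For every $v$, the joint law of the samples has density at most $2^m$ with respect to independent sampling from $\lambda$. Therefore
$$
\mathbb E_v\,\mathbb E\,w^v(\theta)\le2^m\Big(2\beta+\frac{Q\beta^2}{\tau^2}\Big)\le2^{d/2}\big(8\cdot2^{-d}+16\cdot2^{-d}\big)=24\cdot2^{-d/2}.
$$
Some $v$ attains at most this average. ∎

## Appendix B: Related Works

**Data-dependent directions.** Random paths are due to Nguyen et al. (2024). Pooling appears in Banerjee (2023, Theorem 2.2), who states a qualitative characterization of equality using the pooled sample points themselves as directions. That statement carries no modulus. Tran et al. (2024) show that, for data in a linear subspace, uniform slicing agrees up to a scalar with slicing inside the subspace. Theorem 1 needs no such subspace, and its directions need not fill any sphere.

**Comparison with the Wasserstein distance.** Bobkov and Götze (2024), Niles-Weed and Shkrob (2026) and Zighem (2026) determine sharp exponents when all directions are available. For $n$-atomic measures, Doss et al. (2023) prove $W_1\le\sqrt d\,n^2\,\text{Max-SW}_1$, again using all directions. These exponents are better than ours. Our inequalities use only the directions generated by the measures, of which there are at most $(2n)^3$ in Theorem 2. For a fixed set of directions, Cholaquidis (2026, Theorem 1.2) proves that a Hölder bound over all measures on a ball holds exactly when the set and its opposite are together dense in the sphere.

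**Traces of square-zero operators.** Grothendieck (1955) related the implication from $T^2=0$ to $\operatorname{tr}T=0$, for general kernels, to the approximation problem. By Enflo (1973), it fails in that generality. Lemma 4 supplies the finite-rank approximation that our quantitative form requires. We know of no earlier use of this implication in Cramér–Wold problems.

**Other ingredients.** Lemma 3 is a smoothing comparison between a kernel norm and $W_1$, a subject studied by Vayer and Gribonval (2021). The trace–rank bound in the proof of Theorem 2(i) is a form of the Schur product inequality of Vybíral (2020). Theorem 4 adapts the hidden-direction arguments of Diakonikolas et al. (2017) and Niles-Weed and Rigollet (2022), using periodic ridge functions as in Song et al. (2017).
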